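# CHARACTERIZING HOW FACT-SPECIFIC INFORMATION SURPLUS VARIES WITH OBSERVATION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a finding about noisy parameter groups depend on the noise level chosen by the analyst? We study tables of $n=2^k$ model states, one for each assignment of $k$ binary facts, observed through Gaussian noise. The information surplus of one fact changes by at most $\sqrt{2k}$ bits per unit of log noise variance, whatever the dimension or geometry of the states. The order $\sqrt k$ is attained. A continuous curve is a limit of surplus curves exactly when its absolute value plus its total later rise never exceeds one bit, and reproducing slope $\Lambda$ takes order $\Lambda^2$ facts. For targets made of many facts, the information curves of a group are asymptotically exactly the monotone curves blurred by a Gaussian of variance $2/\ln n$. The method represents a change of noise level by a reweighting whose distribution depends only on $n$. It also shows that the optimal decoding probability of any $n$ equiprobable signals in white Gaussian noise has slope at most $\sqrt{\ln n/(4\pi)}$ in log signal-to-noise ratio. This replaces the dimension in the known universal bound by $\ln n$, with an asymptotically sharp constant.

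## 1 INTRODUCTION

Two groups of parameters can reveal more about a training fact together than the sum of what they reveal separately. Anonymous (2026) certifies such a *surplus* for a table of eight trained transformers at one noise level. That paper also observes that the surplus can be $-1$ bit once the noise is removed. We ask what can happen between noise levels. Which curves can the surplus trace, and how quickly can it move along them?

The setting makes the number of facts the natural measure of size. Parameter groups have very high dimension, and their states can be separated on many different scales. A useful answer should therefore involve neither dimension nor distances. Standard arguments give a slope of order $k$ for a table of $k$ facts.

We show that the correct order is $\sqrt k$. The difficulty is that two nearby noise levels can produce almost singular observation laws, even when they are almost equally useful for inference. We remove this difference by an invertible transformation of the observation that subtracts a multiple of the running posterior mean. The remaining likelihood ratio is controlled by the fact that a posterior probability cannot exceed one.

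Propositions 1 and 2 give the resulting speed limit and its sharpness. Proposition 3 determines the possible surplus curves of a single fact and the order of the number of facts needed to produce them. Proposition 4 gives the Gaussian blur law for a block of facts.

## 2 Related work

The source model and surplus are those of Anonymous (2026), whose theory concerns a fixed table at large noise. The surplus is synergy minus redundancy in the sense of Williams & Beer (2010). The I–MMSE identity (Guo et al., 2005) bounds the slope of each information term by $k$ bits per unit of log signal-to-noise ratio (SNR). We reduce this to $\sqrt{k/2}$.

The closest result is the universal bound of Loyka et al. (2007, Theorem 5). For any constellation in $\mathbb R^d$, the maximum-likelihood success probability has slope at most
$$(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)\sim\sqrt{d/(4\pi)}$$
in log SNR. A table of $n$ states can span $n-1$ dimensions, and our bound has $\ln n$ in place of $d$. Tillich & Zémor (2004) bound steepness from below using minimum distance. Niles-Weed & Zadik (2020) give conditions for an all-or-nothing transition. Polyanskiy et al. (2011) and Mulgund (2026) study the best code under an energy constraint, whereas our bound constrains the whole curve of every code. Information also replaces dimension in the diffusion-sampling bounds of Aghapour & Bayraktar (2026).

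We start from the pointwise form of the identity of Duncan (1970), given by Venkat & Weissman (2011). Girsanov's theorem, martingale time change, and the first-passage law of Brownian motion with drift are classical (Revuz & Yor, 1999). Our constructions use randomized wiretap encoding (Wyner, 1975), a truncated second moment familiar from the random energy model (Bovier et al., 2002), and layering as in non-perfect secret sharing (Farràs et al., 2017). To our knowledge, the speed limit and both characterizations are new.

## 3 Problem formulation

**State tables and targets.** Let $U$ be uniform on $n\ge2$ states, and put $L=\ln n$ and $k=\log_2n$. A *group* is a vector $X=x(U)$ of any finite dimension. A table specifies two groups $X_1,X_2$. Their pair $X_{12}=(X_1,X_2)$ is itself a group. The target $F=f(U)$ is uniform on $m\ge2$ values. A single fact has $m=2$.

**Information curves.** At SNR $t=e^\tau$, a group is observed as $Y(\tau)=\sqrt t\,X+Z$, with independent standard Gaussian $Z$. Measuring $I$ and $H$ in nats, define
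$$G(\tau)=\frac{I(F;Y(\tau))}{\ln m},\qquad \Delta=G_{12}-G_1-G_2. \tag{1}$$
Each $G$ is nondecreasing, since an observer can add noise. It is continuously differentiable, by the I–MMSE identity applied to $I(U;Y)-I(U;Y\mid F)$.

For $m=2$ and groups of unit total variance, $\Delta(\tau)$ is the surplus of Anonymous (2026), in bits, at noise scale $\rho=e^{-\tau}$. Our upper bounds need no normalization. In our two-group constructions the variances are equal, so normalizing only translates $\tau$.

**Decision problems.** A decision problem has finitely many actions and a reward in $[0,1]$ for each state and action. Write $V(\tau)$ for the largest expected reward given $Y(\tau)$. Examples are the optimal probabilities of guessing $U$ or $F$.

Throughout, $S$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\sigma=\sqrt{L/2}$.

## 4 A SPEED LIMIT FOR INFORMATION SURPLUS

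We first express a change of noise as a change of measure. We then replace its density by one whose law does not depend on the table.

### 4.1 CHANGING THE NOISE BY REWEIGHTING

Fix $t=e^\tau$ and pad the two groups to a common dimension. Put $v_s(u)=x_1(u)$ for $0\le s\le t$ and $v_s(u)=x_2(u)$ for $t<s\le2t$. For a Brownian motion $B$ independent of $U$, observe
$$\xi_s=\int_0^sv_r(U)\,dr+B_s.$$
Let $\mathcal G_1$ and $\mathcal G_{12}$ be generated by this path up to times $t$ and $2t$. The posterior at time $s$ is
$$\pi_s(u)\propto\exp\Big(\int_0^s\langle v_r(u),d\xi_r\rangle-\tfrac12\int_0^s\|v_r(u)\|^2dr\Big).$$
It depends on the path only through $\xi_{\min(s,t)}$ and $\xi_s$. Thus $\mathcal G_1$ and $\mathcal G_{12}$ give the same posteriors as $Y_1(\tau)$ and $Y_{12}(\tau)$. The mean $\hat v_s(\xi)=\sum_u\pi_s(u)v_s(u)$ is bounded and uniformly Lipschitz in the supremum norm of $\xi$ on $[0,s]$.

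Define a martingale and its quadratic variation by
$$N_s=\int_0^s\langle v_r(U)-\hat v_r,dB_r\rangle,\qquad A_s=\int_0^s\|v_r(U)-\hat v_r\|^2dr.$$
By Itô's formula, the logarithm of the posterior's normalizer has differential $\langle\hat v_s,d\xi_s\rangle-\frac12\|\hat v_s\|^2ds$. This gives the pointwise Duncan identity and its consequence:
$$\ln\big(n\pi_s(U)\big)=N_s+\tfrac12A_s,\qquad \mathbb EN_t^2=\mathbb EA_t=2I(U;Y_1(\tau)). \tag{2}$$
Since $A_{2t}$ is bounded, $N_{2t}$ has all exponential moments, and
$$D_\varepsilon=\exp\big(\varepsilon N_{2t}-\tfrac12\varepsilon^2A_{2t}\big),\qquad dQ_\varepsilon=D_\varepsilon\,dP$$
defines a probability measure.

**Lemma 1** (Reweighting changes the SNR)**.** *Let $\varepsilon>-1$ and $g\in\{1,12\}$. Under $Q_\varepsilon$, the joint law of $U$ and its posterior given $\mathcal G_g$ is the same as for the observation $Y_g$ at SNR $(1+\varepsilon)^2t$.*

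*Proof.* We have $\mathbb E[D_\varepsilon\mid U]=1$, so $U$ stays uniform. By Girsanov's theorem, $\tilde B_s=B_s-\varepsilon\int_0^s(v_r(U)-\hat v_r)\,dr$ is a Brownian motion independent of $U$ under $Q_\varepsilon$. Therefore
$$\tilde\xi_s:=\xi_s+\varepsilon\int_0^s\hat v_r(\xi)\,dr=(1+\varepsilon)\int_0^sv_r(U)\,dr+\tilde B_s$$
is the observation path for the signals multiplied by $1+\varepsilon$. Because $\hat v$ is Lipschitz, Picard iteration recovers $\xi$ on $[0,s]$ from $\tilde\xi$ on $[0,s]$. The two paths generate the same filtration. □

### 4.2 A WEIGHT THAT DOES NOT DEPEND ON THE TABLE

Let $T$ have the law of the first time at which a Brownian motion with drift $1/2$ reaches $L$. Its mean is $2L$. Its density and Laplace transform are
$$\frac{L}{y^{3/2}}\,\varphi\Big(\frac{L-y/2}{\sqrt y}\Big),\qquad \mathbb Ee^{-\lambda T}=\exp\Big[L\Big(\tfrac12-\sqrt{\tfrac14+2\lambda}\Big)\Big]\quad(\lambda\ge-\tfrac18). \tag{3}$$
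Put $W=L-T/2$ and $D^*_\varepsilon=\exp(\varepsilon W-\varepsilon^2T/2)$.

**Lemma 2** (Universal weight)**.** *On an extension of the probability space, $T$ can be chosen so that, for all $\varepsilon>-1/2$,*
$$\mathbb E[W\mid U,\xi]=N_{2t},\qquad \mathbb E[D_\varepsilon^*\mid U,\xi]=D_\varepsilon.$$
*Moreover, $\mathbb EW^+=\mathbb EW^-\le\sqrt{L/\pi}$.*

*Proof.* Continue $N$ after time $2t$ with an independent Brownian motion, and let $A$ remain its quadratic variation. Let $\zeta$ be the first time that $N+A/2$ reaches $L$. Since $\pi_s(U)<1$, equation (2) gives $\zeta>2t$.

The Dambis–Dubins–Schwarz theorem writes $N_s=\beta_{A_s}$ for a Brownian motion $\beta$. Hence $T=A_\zeta$ has law (3), and $N_\zeta=W$.

The martingale $N$ stopped at $\zeta$ is bounded in $L^2$, because $\mathbb ET<\infty$. The stopped process $\exp(\varepsilon N-\varepsilon^2A/2)$ is a nonnegative supermartingale. Its terminal mean is one, by (3) with $\lambda=(\varepsilon+\varepsilon^2)/2$. Both processes are therefore uniformly integrable martingales, which proves the two identities.

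Finally, $\mathbb EW=0$. Substituting $z=(L-y/2)/\sqrt y$ in (3) gives
$$\mathbb EW^+=\int_0^\infty\frac{2L\sqrt y}{L+y/2}\,z\varphi(z)\,dz\le\sqrt{2L}\,\varphi(0)=\sqrt{L/\pi},$$
because $L+y/2\ge\sqrt{2Ly}$. □

### 4.3 THE SLOPE BOUNDS

**Proposition 1** (Speed limit)**.** *The following hold for every table of $n$ states.*

*(a) For every decision problem and all $\tau<\tau'$,*
$$\boxed{0\le V(\tau')-V(\tau)\le\sqrt{\frac{\ln n}{4\pi}}\;(\tau'-\tau).} \tag{4}$$

*(b) For a single fact, $G'(\tau)\le\sqrt{I(U;Y(\tau))/(2\ln2)}\le\sqrt{k/2}$. Consequently,*
$$\boxed{-\sqrt{2k}\le\Delta'(\tau)\le\sqrt{k/2}.} \tag{5}$$

*(c) For every $m$, $\;G'(\tau)\le\sqrt{L/(4\pi)}+\sqrt L/\ln m$.*

*Proof.* Apply Section 4.1 with $X_1$ the group in question and $X_2=0$. Write $N=N_t=N_{2t}$.

(a) The function $V$ is nondecreasing. It is locally Lipschitz, because each conditional Gaussian law is locally Lipschitz in $\tau$ in total variation. It thus suffices to bound $V'$ where it exists.

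Let $r^*\in[0,1]$ be the reward earned by a rule that is optimal under $P$. The same function of $\xi$ is a permissible rule under $Q_\varepsilon$. Lemma 1 gives
$$V\big(\tau+2\ln(1+\varepsilon)\big)\ge\mathbb E[D_\varepsilon r^*],$$
with equality at $\varepsilon=0$. The derivatives at zero therefore agree, and Lemma 2 gives
$$2V'(\tau)=\mathbb E[Nr^*]=\mathbb E[Wr^*]\le\mathbb EW^+\le\sqrt{L/\pi}.$$

(b) For any $m$, let $\ell=-\ln P(F\mid\mathcal G_1)$, the posterior evaluated at the realized target. Since $\mathbb Ee^\ell=m$,
$$P(\ell>\ln m+x)\le e^{-x}. \tag{6}$$
Conditional entropy is the least expected logarithmic loss. By Lemma 1, its value at SNR $(1+\varepsilon)^2t$ is at most $\mathbb E[D_\varepsilon\ell]$, with equality at $\varepsilon=0$. Comparing derivatives gives
$$2G'(\tau)\ln m=-\mathbb E[N\ell]. \tag{7}$$

Now let $m=2$. For $0<p\le1$ we have $p\ln^2p\le\min\{4/e^2,(1-p)^2\}$. Hence $p\ln^2p+(1-p)\ln^2(1-p)$ is at most $4/e^2+1/9$ for $p\le1/3$, and at most $5/9$ for $1/3\le p\le1/2$. Both numbers are below $\ln2$, so $\mathbb E\ell^2\le\ln2$. Cauchy–Schwarz in (7), together with (2), gives the bound on $G'$. Applying it to the three nondecreasing terms of (1) gives (5).

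(c) Split $\ell=\min(\ell,\ln m)+(\ell-\ln m)^+$ in (7). The first part contributes at most $(\ln m)\,\mathbb EW^-$. The second has second moment at most $2$ by (6), so it contributes at most $\sqrt{2L}\cdot\sqrt2$. □

In particular, a certificate $\Delta(\tau)\ge b>0$ for a single fact also certifies positive surplus throughout $\big(\tau-b\sqrt{2/k},\ \tau+b/\sqrt{2k}\big)$.

## 5 When the speed limit is attained

Fix a finite alphabet $\Sigma$. Let the key $K$ be uniform on $M$ values, and put $\theta=\sqrt{2\ln M}$. A *gate with threshold* $\alpha\in(-\infty,\infty]$ encodes $s\in\Sigma$ as the one-hot vector
$$\theta e^{-\alpha/2}\,\mathbf e_{(s,K)}\in\mathbb R^{\Sigma\times[M]}.$$
Define
$$p_\alpha(\tau)=\Phi\big(\theta(e^{(\tau-\alpha)/2}-1)\big). \tag{8}$$

**Lemma 3** (Gates act as erasure channels)**.** *Consider a gate observed at $\tau$, and the channel that outputs $s$ with probability $p_\alpha(\tau)$ and otherwise erases it. Each can be simulated by processing the output of the other, with total variation error $o(1)$ as $M\to\infty$, uniformly in $s,\alpha,\tau$. The map from gate outputs to symbols does not depend on $\alpha$.*

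*Consequently, for fixed $m$, replacing a fixed number of gates with independent keys by independent erasure channels changes the information about $F$ by a uniform $o(1)$.*

Appendix A gives the proof. If $n/M$ is fixed, then $\theta/(2\sigma)\to1$, so
$$p_\alpha(\tau)=\Phi(\sigma(\tau-\alpha))+o(1). \tag{9}$$
The error is uniform. Indeed, in the variable $\sigma(\tau-\alpha)$, these are monotone functions converging pointwise to a continuous distribution function.

**Proposition 2** (Sharpness)**.** *Fix $m$, let $U=(F,K)$, and take $X_1=X_2=\theta\,\mathbf e_U$. As $M\to\infty$, uniformly in $\tau$,*
$$\Delta(\tau)=\Phi\big(\sigma(\tau+\ln2)\big)-2\Phi(\sigma\tau)+o(1).$$
*Both $G_1(\tau)$ and the optimal probability of identifying $U$ from one group equal $\Phi(\sigma\tau)+o(1)$.*

*Proof.* Each group is a gate for $F$ with threshold zero, so Lemma 3 and (9) give $G_1$. Two independent observations of the same vector are equivalent to one at twice the SNR. Hence $G_{12}(\tau)=G_1(\tau+\ln2)$.

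The optimal guess for $U$ is the largest coordinate. It is correct when $\theta e^{\tau/2}+S$ exceeds an independent maximum of $n-1$ standard normals. That maximum is $\theta+o(1)$ in probability. □

Since $\sigma\varphi(0)=\sqrt{L/(4\pi)}$, the constant in (4) cannot be reduced, and neither can the leading term in Proposition 1(c). For a single fact, the mean value theorem shows that the surplus rises and falls with slopes at least $(1-o(1))\sqrt{k\ln2/(4\pi)}$ and twice that amount, respectively. Both sides of (5) are thus asymptotically optimal within a factor of $3.02$.

Here the two groups are identical, yet their surplus approaches a full bit for $-\ln2<\tau<0$. Even maximal surplus need not mean that the groups hold different content.

## 6 THE SURPLUS CURVES OF A SINGLE FACT

**Definition 1** (Admissible curve)**.** For $\delta:[\tau_0,\tau_1]\to\mathbb R$, let $\mathrm{Rise}_\delta(\tau)$ be its positive variation on $[\tau,\tau_1]$. For Lipschitz $\delta$ this is $\int_\tau^{\tau_1}(\delta')^+$. Call $\delta$ *admissible* if
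$$\boxed{|\delta(\tau)|+\mathrm{Rise}_\delta(\tau)\le1\quad\text{for all }\tau.} \tag{10}$$

Equivalently, $\delta=c-2a$ for nondecreasing functions with $0\le a\le c\le1$. Such a representation gives $|\delta|\le c$ and $\mathrm{Rise}_\delta\le1-c$. Conversely, given (10), take
$$c=1-\mathrm{Rise}_\delta,\qquad a=(c-\delta)/2. \tag{11}$$
If $\delta$ is $\Lambda$-Lipschitz, so are these two functions.

**Proposition 3** (Possible curves and their cost)**.** *Let $m=2$.*

*(a) Every surplus curve is admissible on every interval.*

*(b) For each $\eta>0$ there is a constant $C_\eta$, independent of the interval, with the following property. Every admissible $\Lambda$-Lipschitz curve is uniformly within $\eta$ of the surplus of a table with equal group variances and at most $C_\eta(1+\Lambda^2)$ facts.*

*(c) If the curve changes by $3\eta$ over an interval of length $3\eta/\Lambda$, every table that approximates it within $\eta$ has $k\ge\Lambda^2/18$.*

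*Proof.* For (a), take $c=G_{12}$ and $a=(G_1+G_2)/2$. In (c), the surplus must change by at least $\eta$ over that interval, so (5) gives $\sqrt{2k}\ge\Lambda/3$.

For (b), extend the functions in (11) by constants outside the interval. Let $q,M\ge2$ be powers of two. For $1\le j\le q$, define
$$\alpha_j=\inf\{\tau\ge\tau_0-1:a(\tau)\ge j/q\},\qquad \gamma_j=\inf\{\tau\ge\tau_0-1:c(\tau)\ge j/q\},$$
with $\inf\emptyset=\infty$. Then $\gamma_j\le\alpha_j$.

The state consists of the fact $F$, a fair bit $R$, a label $J$ uniform on $[q]$, and four keys, all independent. This makes $2+\log_2q+4\log_2M$ facts. Using a separate key for each gate, set
$$X_1=\big(b\,\mathbf e_J,\ \text{gate for }F\text{ at }\alpha_J,\ \text{gate for }R\text{ at }\gamma_J\big),$$
$$X_2=\big(b\,\mathbf e_J,\ \text{gate for }F\text{ at }\alpha_J,\ \text{gate for }R\oplus F\text{ at }\gamma_J\big).$$
The two groups have the same marginal law.

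Since $J$ is independent of $F$, conditioning on $J$ changes each information term by at most $H(J\mid Y)$. This tends to zero as $b\to\infty$, uniformly for $\tau\ge\tau_0$. Given $J=j$, Lemma 3 shows that the surplus is
$$1-(1-p_{\alpha_j})^2(1-p_{\gamma_j}^2)-2p_{\alpha_j}+o(1). \tag{12}$$

Fix $\tau\in[\tau_0,\tau_1]$ and $0<w\le1$. If $|\tau-\alpha|\ge w$, equation (8) gives
$$\big|p_\alpha(\tau)-\mathbf 1\{\alpha\le\tau\}\big|\le\Phi(-\theta w/3).$$
If instead $|\tau-\alpha_j|<w$, then $a(\tau-w)<j/q\le a(\tau+w)$. This holds for at most a fraction $2\Lambda w+1/q$ of the labels. The same bound applies to $\gamma_j$.

With the probabilities replaced by indicators, the main term of (12) becomes $\mathbf 1\{\gamma_j\le\tau\}-2\cdot\mathbf 1\{\alpha_j\le\tau\}$. Its average over $j$ is within $2/q$ of $c(\tau)-2a(\tau)=\delta(\tau)$. Thus, for large $b$ and an absolute constant $C$,
$$\sup_{[\tau_0,\tau_1]}|\Delta-\delta|\le C\big(\Lambda w+1/q+\Phi(-\theta w/3)\big)+o(1),$$
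where the last term depends only on $M$.

Choose $q$ large in terms of $\eta$, and let $w=1/(q(1+\Lambda))$. It then suffices that $\theta\ge C'_\eta(1+\Lambda)$ for a suitable constant $C'_\eta$. Since $\log_2M=\theta^2/(2\ln2)$, the count of facts follows. □

Admissibility is preserved by pointwise limits. It is also preserved by piecewise linear interpolation, as one sees by interpolating $a$ and $c$. Hence **a continuous curve is a uniform limit of surplus curves if and only if it satisfies (10).**

## 7 THE INFORMATION CURVES OF A BLOCK OF FACTS

For targets with many values, the speed limit follows asymptotically from a stronger structural law. Define the blur of a bounded function by
$$\mathcal B_n\psi(\tau)=\mathbb E\,\psi\big(\tau+S\sqrt{2/\ln n}\big).$$

**Proposition 4** (Gaussian blur law)**.** *Let $\eta>0$.*

*(a) There is $m_0$ such that, for every table and every uniform target with $m\ge m_0$, there are nondecreasing $\psi_1,\psi_2,\psi_{12}:\mathbb R\to[0,1]$ with $\psi_1,\psi_2\le\psi_{12}$ and*
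$$\boxed{\sup_\tau|G_g(\tau)-\mathcal B_n\psi_g(\tau)|\le\eta,\qquad g\in\{1,2,12\}.} \tag{13}$$
*In particular, $\Delta$ is within $3\eta$ of the blur of an admissible curve.*

*(b) Conversely, fix a power of two $m$. For all sufficiently large integers $k$, and every nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi(-\infty)=0$, some group on $n=2^k$ states has $\sup|G-\mathcal B_n\psi|\le\eta$.*

To prove (a), we undo the blur approximately and show that this preserves order. Fix finitely many real numbers $\omega_j,h_j$, and put
$$\kappa(x)=\sum_j\omega_j\varphi(x-h_j),\qquad \mathcal CG(\tau)=\sum_j\omega_jG(\tau+h_j/\sigma).$$
The coefficients may be large and of either sign.

**Lemma 4** (Order survives deblurring)**.** *As $m\to\infty$, uniformly in $n\ge m$, the table, and $\tau$,*
$$-\int\kappa^--o(1)\le\mathcal CG_{12}(\tau)-\mathcal CG_1(\tau)\le\int\kappa^++o(1).$$

Appendix B derives this from Lemmas 1 and 2.

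*Proof of Proposition 4.* (a) By the theorem of Wiener (1932), the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R)$. We can therefore choose $\kappa$ within $L^1$ distance $\eta$ of the uniform density on $[-\eta,\eta]$. Then $\int\kappa^-\le\eta$ and $\int\kappa^+\le1+\eta$. Also,
$$\mathcal B_n\mathcal CG(\tau)=\int G(\tau+x/\sigma)\,\kappa(x)\,dx.$$
We have $0\le G\le1$, and Proposition 1(c) gives $G'\le3\sigma$. Hence $|\mathcal B_n\mathcal CG-G|\le4\eta$.

For large $m$, apply Lemma 4 in three ways.

1. The given pair, in either order, gives $\mathcal CG_i\le\mathcal CG_{12}+2\eta$ for $i=1,2$.
2. For any group $X$, the pair $(0,X)$ gives $-2\eta\le\mathcal CG\le1+2\eta$.
3. For $\tau'<\tau$ and $\lambda=e^{\tau'-\tau}$, the pair $(\sqrt\lambda X,\sqrt{1-\lambda}X)$ is jointly equivalent to $X$. It gives $\mathcal CG(\tau')\le\mathcal CG(\tau)+2\eta$.

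Let $\psi_g(\tau)$ be $\sup_{\tau'\le\tau}\mathcal CG_g(\tau')$, clipped to $[0,1]$. By items 2 and 3, it is within $4\eta$ of $\mathcal CG_g$. By item 1, replacing $\psi_{12}$ with the maximum of the three functions changes it by at most $2\eta$. This proves (13) with $10\eta$, and $\eta$ was arbitrary.

(b) Fix a power of two $q\ge2/\eta$, and let $\alpha_j=\inf\{\tau:\psi(\tau)\ge j/q\}$. Take $U=(F,J,K)$ with $J$ uniform on $[q]$, and let $X$ be a gate for $F$ with threshold $\alpha_J$.

Revealing $J$ gives $G\le q^{-1}\sum_jp_{\alpha_j}+o(1)$. The decoder in Lemma 3 does not need $J$, so it gives the matching lower bound. By (9), this average is within $o(1)$ of the blur of $q^{-1}\sum_j\mathbf 1\{\tau\ge\alpha_j\}$. That step function is within $1/q$ of $\psi$ except at finitely many points. All errors are uniform in $\psi$. □

Thus every information curve of a large block of facts is close to a mixture of translates of the one-hot curve $\Phi(\sigma\tau)$, allowing translation to infinity. Appendix C shows that this fails for a single fact, so the hypothesis of large $m$ cannot be dropped.

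## 8 Discussion and Conclusion

Condition (10) determines which shapes the surplus can take as precision varies. The number of facts determines the resolution of those shapes, which is of order $k^{-1/2}$ in log noise variance. Neither constraint involves the number of parameters.

Some constants remain open. For a single fact, the best asymptotic coefficient of $\sqrt k$ in the slope of $G$ lies between $\sqrt{\ln2/(4\pi)}\approx0.235$ and $1/\sqrt2$. Proposition 4 gives no rate in $m$. Its converse concerns one group, and it does not identify which triples of curves occur together at the same $n$.

Our extremal tables are constructed, and we do not claim that training produces them. Proposition 1(b) improves on the I–MMSE estimate $G'\le I(U;Y)/\ln2$ once the observation carries more than half a bit about the state. At the setting $\rho=8$ of Anonymous (2026) it carries less. The improvement applies to finer precisions and grows with the number of facts.

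## REPRODUCIBILITY

All results are analytical. Appendices A–C complete the proofs.

## A Equivalence of gates and erasure channels

Write $\lambda=\theta e^{(\tau-\alpha)/2}\ge0$. The gate output is $\lambda\mathbf e_{(s,K)}+Z$, and its signal coordinate exceeds $\theta$ with probability $p_\alpha(\tau)$.

**Decoding.** If exactly one coordinate exceeds $\theta$, output its symbol. Otherwise output an erasure. The probability that any noise-only coordinate exceeds $\theta$ is at most $|\Sigma|M\Phi(-\theta)\le|\Sigma|/\theta$. This bounds the total variation error.

**Simulation.** On receiving $s$, sample a gate output conditioned on its signal coordinate exceeding $\theta$. On receiving an erasure, output pure noise.

Only the second case introduces error. The part of the gate's output law on which the signal coordinate is at most $\theta$ has density
$$\Xi(y)=\frac1M\sum_{j=1}^Me^{\lambda y_{s,j}-\lambda^2/2}\,\mathbf 1\{y_{s,j}\le\theta\}$$
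relative to pure noise. Under pure noise its mean is $\Phi(\theta-\lambda)=1-p_\alpha(\tau)$. We have $e^{2\lambda y-\lambda^2}\le1$ for $y\le0$, and $e^{2\lambda y-\lambda^2}\le e^{y^2}$ for all $y$. Independence of the summands gives
$$\operatorname{Var}\Xi\le\frac1M\Big(1+\int_0^\theta e^{y^2/2}dy\Big)\le\frac1M\Big(1+\int_0^\theta e^{\theta y/2}dy\Big)\le\frac1M+\frac2\theta.$$
The simulation error is at most $\mathbb E|\Xi-\mathbb E\Xi|$, which tends to zero uniformly in $\lambda$.

**Information.** Total variation errors add over finitely many gates. Moreover, $H(F\mid Y)$ is uniformly continuous in the joint law, whatever the observation space. To see this, write it as $\inf_\nu\mathbb E[-\ln\nu(F\mid Y)]$ over conditional distributions $\nu$. Restricting to $\nu\ge\epsilon/m$ raises the infimum by at most $-\ln(1-\epsilon)$, and the restricted infimum is $\ln(m/\epsilon)$-Lipschitz in total variation. Data processing in both directions completes the proof of Lemma 3. □

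## B Preservation of order under deblurring

Use the construction of Section 4.1 at $t=e^\tau$. Put $\varepsilon_j=e^{h_j/(2\sigma)}-1$, so that $Q_{\varepsilon_j}$ corresponds to $\tau+h_j/\sigma$. Define
$$\Omega=\sum_j\omega_jD^*_{\varepsilon_j}.$$
Its law depends only on $n$, and $n\ge m\to\infty$.

**The limiting weight.** We have $\varepsilon_j\sqrt{2L}\to h_j$. Expanding (3) for small $\varepsilon$ gives
$$\mathbb Ee^{\varepsilon W}=e^{L\varepsilon^2+O(L|\varepsilon|^3)},\qquad \mathbb E(D^*_\varepsilon)^2=e^{2L\varepsilon^2+O(L|\varepsilon|^3)}. \tag{14}$$
Thus $W/\sqrt{2L}$ converges in law to $S$, and $T/(2L)\to1$ in probability. It follows that $\Omega$ converges in law to
$$\sum_j\omega_je^{h_jS-h_j^2/2}=\kappa(S)/\varphi(S).$$
By (14), $\Omega$ is bounded in $L^2$. Therefore $\mathbb E\Omega^\pm\to\int\kappa^\pm$.

**Information under the weight.** For $g\in\{1,12\}$, let $\ell_g=-\ln P(F\mid\mathcal G_g)$. With $Q=Q_{\varepsilon_j}$, the chain rule and data processing for relative entropy give
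$$0\le\mathbb E_Q\ell_g-H_Q(F\mid\mathcal G_g)\le D_{\mathrm{KL}}(Q\|P)\le\ln\mathbb ED_{\varepsilon_j}^2\le\ln\mathbb E(D^*_{\varepsilon_j})^2=O(1).$$
The third inequality is the order-two Rényi bound, which Anonymous (2026) also uses. The fourth follows from Lemma 2 and Jensen's inequality.

Set $\Theta=(\ell_1-\ell_{12})/\ln m$. Lemmas 1 and 2 now give
$$\mathcal CG_{12}(\tau)-\mathcal CG_1(\tau)=\mathbb E[\Omega\Theta]+O(1/\ln m). \tag{15}$$

**Clipping.** Conditioning on $\mathcal G_{12}$ shows that
$$\mathbb Ee^{\ell_{12}-\ell_1}=\mathbb E\sum_fP(f\mid\mathcal G_1)=1.$$
Hence $P(\ell_{12}-\ell_1>x)\le e^{-x}$. Also $\Theta\le\ell_1/\ln m$, and $\ell_1$ satisfies (6). Consequently, $\Theta$ is within $L^2$ distance $2/\ln m$ of its clipping $\bar\Theta$ to $[0,1]$.

By Cauchy–Schwarz, replacing $\Theta$ by $\bar\Theta$ in (15) costs $O(1/\ln m)$. Finally, $-\mathbb E\Omega^-\le\mathbb E[\Omega\bar\Theta]\le\mathbb E\Omega^+$. All constants depend only on the $\omega_j$ and $h_j$, which proves Lemma 4. □

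## C Failure of the blur law for a single fact

Let $m=2$ and $U=(F,K)$. Take $X=\theta\,\mathbf e_K$ if $F=0$, and $X=0$ if $F=1$. The decoder in Appendix A sends pure noise to an erasure with probability $1-o(1)$, and the simulator sends an erasure to pure noise.

At $\tau=y/\sigma$, the observation is therefore asymptotically equivalent to a channel that always erases $F=1$ and erases $F=0$ with probability $p=\Phi(-y)$. Hence
$$1-G(y/\sigma)\to\chi(y)=\frac{(1+p)\ln(1+p)-p\ln p}{2\ln2}.$$
As $y\to\infty$, we have $\chi(y)/\Phi(-y)\sim y^2/(4\ln2)$.

Suppose (13) held with error tending to zero along a subsequence of these tables. Helly's selection theorem would give a nonincreasing $\beta:\mathbb R\to[0,1]$ with $\chi(y)=\mathbb E\beta(y+S)$. If $\beta$ vanishes on $(0,\infty)$, then $\chi(y)/\Phi(-y)\le1$. If $\beta(x)>0$ for some $x>0$, then $\chi(y)\ge\beta(x)\Phi(x-y)$, and the ratio grows exponentially. Both alternatives contradict its quadratic growth. □
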